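# Candidate Lists for Large-Margin Perceptrons: the Constant in the Exponent is $1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mu$-margin successful algorithm of Ben-David and Simon tries a list of candidate hyper-planes and keeps the best one. We determine how short such a list can be if it must serve every labeled sample taken from a given pool of $m$ unit vectors. For fixed $\mu\le 1/2$ and $m\to\infty$, every pool has a list of $m^{1/(e\mu^2)+o(1)}$ homogeneous half-spaces. Some pools need $m^{1/(e\mu^2)-3/\mu-o(1)}$ candidates, even if arbitrary classifiers are allowed. The standard arguments place the coefficient of $1/\mu^2$ between $1/4$ and $1$. We also determine the exponent of the worst-case $\ell_\infty$ covering number of linear functions to within an additive $1/2$. The bounds are unconditional and concern the size of the list, not the time needed to construct it. The upper bounds follow from a sharp information inequality: any square-integrable random vector $W$ can be described, up to a standard Gaussian error, with mutual information at most $\mathbf E\|W\|^2/(2e)+\eta$, for every $\eta>0$.

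## 1 Introduction

We study the enumeration that underlies agnostic learning of perceptrons with a margin. Ben-David and Simon [3] call an algorithm *$\mu$-margin successful* if its output is correct on at least as many sample points as the best half-space gets right with margin $\mu$. Their algorithm computes one candidate from each subsample of size at most $k=1+\lceil 4/\mu^4\rceil$, and returns the best candidate.

Suppose that the sample points come from a pool of $m$ unit vectors. All the candidates that this algorithm may ever try form a single list, of length at most $(2m+1)^k$, which contains a successful hypothesis for every sample from the pool. How far can such a list be shortened?

The order of the exponent is known. Novikoff's mistake bound [10] gives a list of length $(2m+1)^{1/\mu^2}$. The Gaussian shift proof of the dual Sudakov inequality [8, 11] gives the same leading term, and the covering bounds of Zhang [14] have the same order. In the other direction, sparse weight vectors, as in [13], force about $m^{1/(4\mu^2)}$ candidates for small $\mu$. Diakonikolas, Kane and Manurangsi [6] prove conditional lower bounds on the running time of proper learners, but these do not resolve constant factors in the exponent. To our knowledge, the length of the shortest list was therefore known only up to a fourth power.

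We show that neither $1/4$ nor $1$ is the right constant:

> For fixed $\mu\le1/2$ and large $m$, the shortest list for the worst pool has length $m^{c}$, where $\frac1{e\mu^2}-\frac3\mu-o(1)\le c\le\frac1{e\mu^2}+o(1)$.

The upper bound is achieved by half-spaces, whereas the lower bound holds for lists of arbitrary classifiers. In the terminology of [1], this gives the leading term in the exponent of the smallest disambiguation of margin half-spaces on a worst-case set of $m$ points. We also find the leading term in each dimension $n\gg\ln m$, provided that $\mu\to0$ and $1/\mu=m^{o(1)}$.

The two bounds meet for the following reason. In dimension $d\gg\ln m$, a random pool of $m$ points detects every difference between weight vectors that is longer than about $\mu\sqrt{d/(2\ln m)}$. Comparing volumes then calls for $(2\ln m/(d\mu^2))^{d/2}$ candidates. This is largest at $d=2\ln m/(e\mu^2)$. The harder part is to show that no pool, in any dimension, is worse. For this we describe a random weight vector by a sequence of noisy messages, arranged so that their information costs telescope.

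Our lower bound applies to lists that are fixed once the pool is known. This includes every method that computes its candidates from small subsamples. It is not a running-time bound for algorithms that build their candidates from the whole sample. Our upper bound is an existence statement.

## 2 Definitions and Notation

A *pool* is a finite nonempty set $X$ of unit vectors in $\Re^n$. A *sample from $X$* is a finite nonempty sequence $S$ of pairs $(x,y)\in X\times\{+1,-1\}$. A *classifier* is any map $h:X\to\{+1,-1\}$, and $\mathrm{profit}(h|S)$ is the fraction of pairs in $S$ with $h(x)=y$. We work with the homogeneous version of the problem of [3].

**Best Separating Homogeneous Hyper-plane with margin $\mu$ (BSHH[$\mu$]).** Let $\mathrm{opt}_\mu(S)$ be the maximum, over unit vectors $w$, of the fraction of pairs in $S$ with $y\langle w,x\rangle\ge\mu$. A classifier $h$ is a *$\mu$-margin approximation* for $S$ if $\mathrm{profit}(h|S)\ge\mathrm{opt}_\mu(S)$. The task is to find one.

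We write $\|\cdot\|$ for the Euclidean norm, $B^n$ for its unit ball, and
$$\|z\|_X=\max_{x\in X}|\langle z,x\rangle| .$$
The letter $G$ denotes a standard Gaussian vector. Mutual information $I(\cdot\,;\cdot)$ is measured in nats, and $L=\ln m$ throughout. Our bounds are expressed by the function
$$\Psi_n(V)=\max_{0<d\le n}\ \frac d2\ln\frac Vd=\begin{cases}V/(2e)&\text{if } V\le en,\\ (n/2)\ln(V/n)&\text{if } V\ge en,\end{cases}$$
where $d$ ranges over the reals. It is increasing and concave in $V$, tends to $0$ at $0$, and never exceeds $V/(2e)$.

### 2.1 Margin-successful lists

**Definition 2.1** *A set of classifiers is a $\mu$-successful list for $X$ if it contains a $\mu$-margin approximation for every sample from $X$. We consider three quantities, each maximized over all pools of at most $m$ points in $\Re^n$.*

- *$N_{\rm all}(m,n,\mu)$ is the length of the shortest $\mu$-successful list.*
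- *$N_{\rm hs}(m,n,\mu)$ is the length of the shortest such list that consists of homogeneous half-spaces.*
- *$N_\infty(m,n,\mu)$ is the least number of centers $c\in\Re^n$ such that every $w\in B^n$ satisfies $\|w-c\|_X<\mu$ for one of them.*

*When $n$ is omitted, we maximize over $n$ as well.*

Say that a classifier $h$ *serves* a unit vector $w$ if $h(x)=\mathrm{sign}\langle w,x\rangle$ for all $x\in X$ with $|\langle w,x\rangle|\ge\mu$.

**Claim 2.2** *A nonempty list is $\mu$-successful for $X$ if and only if every unit vector is served by one of its members. Consequently, $N_{\rm all}\le N_{\rm hs}\le N_\infty$.*

**Proof:** A classifier that serves a vector attaining $\mathrm{opt}_\mu(S)$ is a $\mu$-margin approximation for $S$. Conversely, given $w$, let $S$ consist of the points on which $w$ has margin at least $\mu$, labeled by $w$. If there are no such points, every classifier serves $w$. Otherwise $\mathrm{opt}_\mu(S)=1$, so every $\mu$-margin approximation for $S$ serves $w$.

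Finally, if $\|w-c\|_X<\mu$, then the half-space with normal $c$ serves $w$. (If $c=0$, any half-space does.) $\bullet$

## 3 Short $\mu$-margin successful lists

Our lists are obtained from the following inequality.

**Theorem 3.1** *Let $W$ be a random vector in $\Re^n$ with $\mathbf E\|W\|^2\le V$, where $0<V<\infty$. For every $\eta>0$ there is a random vector $C$, jointly distributed with $W$, such that $W-C$ is a standard Gaussian vector and*
$$I(W;C)\ \le\ \Psi_n(V)+\eta\ \le\ \frac V{2e}+\eta .$$

The constant $1/(2e)$ is the best possible. If $W$ is Gaussian with variance $e$ in each coordinate, Shannon's rate-distortion bound [5] gives $I(W;C)\ge n/2=V/(2e)$.

It is classical that Gaussian sources are the hardest to describe with a given *mean squared* error. That does not suffice here, since we need Gaussian tails in every direction of the pool. Taking $C=W+G$, with $G$ independent of $W$, gives such tails, but its dimension-free bound is only $V/2$.

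Fix a square-integrable random vector $U$. An *observation of $U$ at level $s$* is a vector $\sqrt s\,U+G$, with $G$ independent of $U$. Let $F(s)$ be its mutual information with $U$. The capacity bound for the Gaussian channel [5] states that
$$F(s)\ \le\ \frac n2\ln\Big(1+\frac{s\,\mathbf E\|U\|^2}{n}\Big)\ \le\ \frac s2\,\mathbf E\|U\|^2. \tag{1}$$
We need one more standard fact.

**Claim 3.2** *If $Y_1,Y_2$ are observations of $U$ at levels $s_1,s_2>0$, with independent noises, then*
$$I(Y_1;Y_2)=F(s_1)+F(s_2)-F(s_1+s_2).$$

**Proof:** A rotation turns $(Y_1,Y_2)$ into an observation at level $s_1+s_2$ together with an independent Gaussian vector. Hence $F(s_1+s_2)=F(s_1)+I(U;Y_2|Y_1)$. Since $Y_1$ and $Y_2$ are independent given $U$, we also have
$$F(s_2)=I(U,Y_1;Y_2)=I(Y_1;Y_2)+I(U;Y_2|Y_1).$$
Subtract the two equations. $\bullet$

The next lemma is the main step. Its ingredients are familiar. Gaussian observations are used in [7] to decompose a measure, and resampling a signal from its posterior is the basic move of the sampler of [9]. The new point is the choice of levels. It makes the negative term in Claim 3.2 cancel a cost that was paid earlier.

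**Lemma 3.3** *For every $t>1$ and every integer $k\ge1$ there are positive numbers $s_1\ge\dots\ge s_{k+1}$, depending only on $t$ and $k$ and continuous in $t$, with the following properties.*

1. *$\displaystyle\sum_i\frac{s_i}{1+s_i}=1$ and $\displaystyle t\le\sum_i s_i\le t+t^{1-2k}$.*
2. *For every square-integrable $U$ there is a random vector $C$ such that $I(U;C)\le\sum_iF(s_i)$, and $U-C$ is a centered Gaussian vector with covariance $\prod_i(1+s_i)^{-1}$ times the identity.*

**Proof:** We produce $k+1$ messages. After each message we subtract a multiple of it from a *remainder* $Z$, which is initially $U$. The vector $C$ is the sum of everything subtracted.

Each message is generated from the current remainder and fresh randomness only. Its *cost* is its mutual information with that remainder. The remainder is a function of $U$ and the earlier messages, so the $j$-th message $M_j$ satisfies
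$$I(U;M_j\mid M_1,\dots,M_{j-1})\ \le\ I(U,M_1,\dots,M_{j-1};M_j)\ =\ I(Z;M_j).$$
By the chain rule and data processing, $I(U;C)$ is at most the total cost.

Put $\varphi(s)=s/(1+s)$. After each of the first $k$ messages, $Z$ will have the law of $\beta U+\sqrt v\,G$, for some $\beta,v>0$ and with $G$ independent of $U$. We call $\sigma=\beta^2/v$ the *current level*. We also keep a multiset $\mathcal P$ of positive numbers, called *pieces*, such that

- (a) the total cost so far is $\sum_{s\in\mathcal P}F(s)$;
- (b) $\sum_{s\in\mathcal P}s=t$;
- (c) $\beta^2+v=\prod_{s\in\mathcal P}(1+s)^{-1}$;
- (d) $\varphi(\sigma)+\sum_{s\in\mathcal P}\varphi(s)=1$.

*The first message.* Send an observation $Y$ of $U$ at level $t$, and subtract $\frac{\sqrt t}{1+t}Y$. This gives
$$\beta=\frac1{1+t},\qquad v=\frac t{(1+t)^2},\qquad \sigma=\frac1t .$$
Conditions (a)–(d) hold with $\mathcal P=\{t\}$.

*The next $k-1$ messages.* Let $s^*$ be a largest piece, and put $u=s^*-\sigma$. By (d) and (b),
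$$\frac1{1+\sigma}=\sum_{s\in\mathcal P}\frac s{1+s}\ \ge\ \frac t{1+s^*}.$$
Hence
$$u\ \ge\ (t-1)(1+\sigma)\ \ge\ t-1\ >\ 0. \tag{2}$$

Draw $U'$ from the conditional law of $U$ given $\beta U+\sqrt v\,G$, evaluated at the current value of $Z$. The pair $(U',Z)$ then has the same law as $(U,\beta U+\sqrt v\,G)$. Thus $Z=\beta U'+\sqrt v\,G'$, where $G'$ is a standard Gaussian vector independent of $U'$.

Send $Y=\sqrt u\,U'+G''$, with fresh standard Gaussian noise $G''$, and subtract $aY$, where $a=\beta\sqrt u/(1+u)$. The new remainder is
$$(\beta-a\sqrt u)\,U'+\sqrt v\,G'-aG'' .$$
Its law has the required form, with
$$\beta'=\frac\beta{1+u},\qquad v'=v+\frac{\beta^2u}{(1+u)^2},\qquad \sigma'=\frac{\sigma}{(1+u)^2+u\sigma}. \tag{3}$$

In $\mathcal P$, replace the piece $s^*$ by the two pieces $u$ and $\sigma$. This preserves (b).

The vectors $Z/\sqrt v$ and $Y$ are observations of $U'$ at levels $\sigma$ and $u$, with independent noises. By Claim 3.2 the message costs $F(u)+F(\sigma)-F(s^*)$. This preserves (a).

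From (3) we get
$$\beta'^2+v'=v+\frac{\beta^2}{1+u}=(\beta^2+v)\,\frac{1+s^*}{(1+u)(1+\sigma)},$$
which preserves (c). Finally,
$$\varphi(\sigma')=\frac{\beta'^2}{\beta'^2+v'}=\frac{\sigma}{(1+u)(1+s^*)}=\varphi(s^*)-\varphi(u),$$
which preserves (d).

*The last message.* Draw $U'$ as above, send $U'$ itself, and subtract $\beta U'$. This costs $F(\sigma)$ and leaves the remainder $\sqrt v\,G'$.

Let $s_1,\dots,s_{k+1}$ be the $k$ pieces together with the last current level $\sigma$, in non-increasing order. Since $v=(\beta^2+v)/(1+\sigma)$, Property 2 follows from (a) and (c).

By (2) and (3), each of the middle $k-1$ messages divides the current level by at least $t^2$. The last level therefore satisfies $\sigma\le t^{1-2k}$, and Property 1 follows from (b) and (d).

Each step changes the current level and the sorted sequence of pieces by a continuous map that does not involve $U$. This proves the remaining assertions. $\bullet$

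**Proof of Theorem 3.1:** First apply Lemma 3.3 to $U=W/\sqrt e$, and multiply the resulting vector $C$ by $\sqrt e$. Since $\ln(1+s)\ge s/(1+s)$, Property 1 gives $\prod_i(1+s_i)\ge e$. So $W-C$ is a centered isotropic Gaussian vector of variance at most $1$. Adding independent Gaussian noise to $C$ makes this variance exactly $1$, and does not increase $I(W;C)$. By (1),
$$I(W;C)\ \le\ (t+t^{1-2k})\,\frac V{2e}.$$
Taking $t$ close to $1$ and then $k$ large, we obtain the bound $V/(2e)+\eta$. This settles the case $V\le en$.

Now let $\lambda=V/n>e$. Choose $t_0>1$ and $k$ such that $t_0+t_0^{1-2k}<\ln\lambda$. The continuous function $t\mapsto\sum_i\ln(1+s_i)$ is smaller than $\ln\lambda$ at $t_0$, and it is always at least $\ln(1+t)$. It therefore equals $\ln\lambda$ for some $t>1$. Apply the lemma with this $t$ to $U=W/\sqrt\lambda$, and multiply $C$ by $\sqrt\lambda$. Then $W-C$ is standard Gaussian. Since $\mathbf E\|U\|^2\le n$, inequality (1) gives
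$$I(W;C)\le\frac n2\sum_i\ln(1+s_i)=\frac n2\ln\lambda=\Psi_n(V). \qquad\bullet$$

A standard greedy argument turns Theorem 3.1 into a covering. The result is a measure version of the dual Sudakov inequality. The shift argument of [8] gives the leading term $R^2/2$ in the exponent, where we obtain $\Psi_n(R^2)\le R^2/(2e)$.

**Lemma 3.4** *Let $0<\delta<1$ and $R>0$, and let $K\subseteq\Re^n$ be a Borel set with $\Pr[G\in K]\ge1-\delta$. Every finite nonempty set $T\subseteq RB^n$ can be covered by at most*
$$(1+\ln|T|)\,\exp\Big(\frac{\Psi_n(R^2)+1}{1-\delta}\Big)$$
*translates of $K$.*

**Proof:** Let $1/q$ denote the exponential factor. Let $W$ be uniform on any nonempty subset of $T$, and take $C$ from Theorem 3.1 with $V=R^2$ and $\eta=1-\ln2$.

Under the joint law of $W$ and $C$, the event $W-C\in K$ has probability at least $1-\delta$. Let $q_0$ be its probability under the product of the two marginals. Data processing for relative entropy gives
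$$I(W;C)\ \ge\ (1-\delta)\ln(1/q_0)-\ln2 .$$
Hence $q_0\ge q$, and some translate $c+K$ contains at least a $q$ fraction of the subset.

Apply this repeatedly to the points that are not yet covered. After $r$ rounds at most $|T|e^{-qr}$ points remain, so $\lfloor q^{-1}\ln|T|\rfloor+1$ rounds suffice. $\bullet$

**Theorem 3.5** *As $m\to\infty$, uniformly in $n\ge1$ and $0<\mu\le1$,*
$$\ln N_\infty(m,n,\mu)\ \le\ (1+o(1))\,\Psi_n\Big(\frac{2L}{\mu^2}\Big)+O\Big(\ln\frac L\mu\Big).$$
*In particular, $N_{\rm hs}(m,\mu)\le N_\infty(m,\mu)\le m^{(1+o(1))/(e\mu^2)}$.*

**Proof:** Fix a pool $X$ of at most $m$ points, where $m\ge3$. Put $\delta=1/L$ and $\xi=\delta\mu/2$.

We first build a crude net by the perceptron argument [10]. Given $w\in B^n$, start from $c=0$. As long as some $x\in X$ has $|\langle w-c,x\rangle|\ge\xi$, add $\xi\,\mathrm{sign}(\langle w-c,x\rangle)\,x$ to $c$. Each update decreases $\|w-c\|^2$ by at least $\xi^2$. The process therefore ends at one of at most $(2m+1)^{1/\xi^2}$ vectors $c$, and then $\|w-c\|_X<\xi$. Select one $w$ for each endpoint that occurs. We get a set $T\subseteq B^n$, with $\ln|T|\le\xi^{-2}\ln(2m+1)$, such that every point of $B^n$ is at $\|\cdot\|_X$-distance less than $\delta\mu$ from $T$.

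Now put
$$r=\sqrt{2\ln(2m/\delta)},\qquad K=\{z:\|z\|_X\le r\},\qquad R=\frac r{(1-\delta)\mu}.$$
The union bound gives $\Pr[G\notin K]\le2me^{-r^2/2}=\delta$. Cover $RT$ by translates of $K$ as in Lemma 3.4, and divide their centers by $R$. Every point of $T$ is within $\|\cdot\|_X$-distance $(1-\delta)\mu$ of a resulting center. So every point of $B^n$ is at distance less than $\mu$ from one.

We have $R^2=(1+o(1))\,2L/\mu^2$, and concavity gives $\Psi_n(\alpha V)\le\alpha\Psi_n(V)$ for $\alpha\ge1$. Moreover, $\ln(1+\ln|T|)=O(\ln(L/\mu))$. This proves the first bound. The second follows from Claim 2.2, the bound $\Psi_n(V)\le V/(2e)$, and $\ln(L/\mu)=o(L/\mu^2)$. $\bullet$

The list itself consists of the half-spaces whose normals are these centers. It depends only on the pool. Once it is available, BSHH[$\mu$] is solved on any sample from the pool by returning the member of largest profit.

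## 4 Lower Bounds

We now construct pools that match Theorem 3.5. We use three facts from convex geometry; see [2] for the first.

- If $w$ is uniform in $B^d$ and $x$ is a unit vector, then $\Pr[|\langle w,x\rangle|>b]\le2e^{-db^2/2}$.
- For $0<\epsilon\le1$, the unit sphere of $\Re^d$ has an $\epsilon$-net of size at most $(3/\epsilon)^d$.
- (The isodiametric inequality.) A set of diameter at most $2\rho$ in $\Re^d$ has outer volume at most $\rho^d\,\mathrm{vol}(B^d)$.

We also need a crude form of Rogers' bound on coverings of the sphere [12].

**Lemma 4.1** *Let $d\ge2$ and $0<a<1$, and let $M\ge2d^2(1-a^2)^{-d/2}\ln(3d/a)$ be an integer. There is a pool $X_0$ of at most $M$ points in $\Re^d$ such that $\|z\|_{X_0}\ge(1-1/d)\,a\,\|z\|$ for all $z$.*

**Proof:** For a unit vector $z$, consider the spherical cap $\{x:\langle z,x\rangle\ge a\}$. Its area is at least that of its base, which is a $(d-1)$-dimensional ball of radius $\sqrt{1-a^2}$. The whole sphere has area $d\,\mathrm{vol}(B^d)\le2d\,\mathrm{vol}(B^{d-1})$. So the cap has normalized measure $p\ge(1-a^2)^{d/2}/(2d)$.

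Fix an $(a/d)$-net of the sphere of size at most $(3d/a)^d$, and draw $M$ independent uniform unit vectors. The probability that they all miss the cap of some net point is less than $(3d/a)^de^{-pM}\le1$. If every such cap is hit, then every unit vector $z$ has $\|z\|_{X_0}\ge a-a/d$. $\bullet$

**Theorem 4.2** *Let $m\ge3$ and $0<\mu\le1/2$, and suppose that $L'=L-\ln(40L^3/\mu^8)$ is at least $L/2$. Let $d$ be an integer with $2\le d\le\min\{n-1,\,L/\mu^2\}$, and put*
$$E=\frac d2\ln\frac{2L'}{d\mu^2}-\frac L2 .$$
*Then*
$$\ln N_\infty(m,n,\mu)\ge E-\ln4\qquad\text{and}\qquad\ln N_{\rm all}(m,n,\mu)\ge E-3\sqrt{Ld}-\ln8 .$$

**Proof:** Both quantities are non-decreasing in $n$, so it suffices to construct pools in $\Re^d$ and $\Re^{d+1}$, respectively.

Put $M=\lfloor\mu m/3\rfloor$ and $a=\sqrt{1-e^{-2L'/d}}$. The assumption on $L'$ implies $\mu m\ge12$, so $M\ge\mu m/4$. Since $2L'/d\ge\mu^2$, we have $a^2\ge\mu^2/2$, and hence $\ln(3d/a)\le 3d/a\le5L/\mu^3$. Therefore
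$$2d^2(1-a^2)^{-d/2}\ln(3d/a)\ \le\ \frac{10L^3}{\mu^7}\,e^{L'}\ =\ \frac{\mu m}4\ \le\ M,$$
and Lemma 4.1 provides a pool $X_0$. The inequality $1-e^{-z}\ge ze^{-z/2}$, valid for $z\ge0$, gives $(a/\mu)^d\ge e^E$.

A set of $\|\cdot\|_{X_0}$-diameter at most $2\rho$ has Euclidean diameter at most $2\rho/((1-1/d)a)$. By the isodiametric inequality and $(1-1/d)^d\ge1/4$, its outer volume is at most
$$4\,(\rho/a)^d\,\mathrm{vol}(B^d)\ \le\ 4e^{-E}(\rho/\mu)^d\,\mathrm{vol}(B^d). \tag{4}$$
Taking $\rho=\mu$ proves the bound on $N_\infty$.

For the second bound we must turn distances into conflicting labels. We use one extra coordinate to attach a grid of thresholds to each direction in $X_0$. Put $b=\sqrt{2L/d}$ and
$$\Omega=\{w\in B^d:\|w\|_{X_0}\le b\}.$$
A uniform point of $B^d$ lies outside $\Omega$ with probability at most $2M/m\le1/2$.

The pool $X\subseteq\Re^{d+1}$ consists of the unit vectors $p_{x,j}$ in the directions
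$$(x,\,-j\mu\sqrt b),\qquad x\in X_0,\quad j\in\mathbb Z,\quad|j|\le1/\mu .$$
It has at most $3M/\mu\le m$ points. For $w\in\Omega$, let $\hat w$ be the unit vector in the direction $(w,\sqrt b)$. Before normalization, all these vectors have squared norm at most $1+b$. Hence $\langle\hat w,p_{x,j}\rangle$ has the sign of $\langle w,x\rangle-j\mu b$, and
$$|\langle\hat w,p_{x,j}\rangle|\ \ge\ \frac{|\langle w,x\rangle-j\mu b|}{1+b}. \tag{5}$$

Suppose that $w,w'\in\Omega$ and $\langle w-w',x\rangle\ge2\mu(1+2b)$ for some $x\in X_0$. The interval
$$\big[\,\langle w',x\rangle+\mu(1+b),\ \ \langle w,x\rangle-\mu(1+b)\,\big]$$
lies in $[-b,b]$ and has length at least $\mu b$. It therefore contains a number $j\mu b$ with $j\in\mathbb Z$ and $|j|\le1/\mu$. By (5), the vectors $\hat w$ and $\hat w'$ give opposite labels to $p_{x,j}$, both with margin at least $\mu$. No classifier serves them both.

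For any classifier $h$, the set $\{w\in\Omega: h\text{ serves }\hat w\}$ thus has $\|\cdot\|_{X_0}$-diameter at most $2\mu(1+2b)$. By Claim 2.2, these sets cover $\Omega$ as $h$ ranges over a $\mu$-successful list. By (4), the list has length at least
$$\tfrac18\,e^E\,(1+2b)^{-d}\ \ge\ \tfrac18\,e^{E-2bd}\ \ge\ \tfrac18\,e^{E-3\sqrt{Ld}}. \qquad\bullet$$

Theorems 3.5 and 4.2 together give our main result.

**Corollary 4.3** *For every fixed $0<\mu\le1/2$, as $m\to\infty$,*
$$m^{\frac1{e\mu^2}-\frac3\mu-o(1)}\ \le\ N_{\rm all}(m,\mu)\ \le\ N_{\rm hs}(m,\mu)\ \le\ m^{\frac1{e\mu^2}+o(1)}$$
*and*
$$m^{\frac1{e\mu^2}-\frac12-o(1)}\ \le\ N_\infty(m,\mu)\ \le\ m^{\frac1{e\mu^2}+o(1)} .$$

**Proof:** The upper bounds come from Theorem 3.5. For the lower bounds, apply Theorem 4.2 with $d=\lfloor2L/(e\mu^2)\rfloor$ and $n=d+1$. Then $L'/L\to1$, so
$$\frac EL\to\frac1{e\mu^2}-\frac12\qquad\text{and}\qquad\frac{3\sqrt{Ld}}L\to\frac{3\sqrt{2/e}}\mu .$$
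For $\mu\le1/2$ we have $\frac12+3\sqrt{2/e}/\mu\le3/\mu$. $\bullet$

The bounds also match when the dimension is restricted.

**Corollary 4.4** *Suppose that $m\to\infty$, $\mu\to0$, $\ln(1/\mu)=o(\ln m)$ and $n/\ln m\to\infty$. Then the logarithm of each of $N_{\rm all}(m,n,\mu)$, $N_{\rm hs}(m,n,\mu)$ and $N_\infty(m,n,\mu)$ equals*
$$(1+o(1))\cdot\begin{cases}\dfrac n2\ln\dfrac{2\ln m}{n\mu^2}&\text{if } n\le\dfrac{2\ln m}{e\mu^2},\\[3mm] \dfrac{\ln m}{e\mu^2}&\text{otherwise.}\end{cases}$$

**Proof:** Put $V=2L/\mu^2$ and $d^*=\min\{n,V/e\}$. The claimed leading term is $\Psi_n(V)=(d^*/2)\ln(V/d^*)$, which is at least $d^*/2$. Since $d^*/L\to\infty$ and $\ln(L/\mu)=o(L)$, the additive term in Theorem 3.5 is negligible.

For the lower bound, apply Theorem 4.2 with $d=\min\{n-1,\lfloor V/e\rfloor\}$. We have $d=(1-o(1))d^*$ and $L'=(1-o(1))L$, while $L$ and $\sqrt{Ld}$ are both $o(d)$. Hence $\ln N_{\rm all}\ge(1-o(1))\Psi_n(V)$. Claim 2.2 completes the proof. $\bullet$

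The same leading terms hold for lists that compete with affine half-spaces, where the margin is the distance to the hyper-plane. The lower bound applies unchanged, since it allows arbitrary classifiers. For the upper bound, combine each center of Theorem 3.5 with each of its at most $m+1$ threshold splits of the pool.

We end by returning to algorithms of the kind used in [3]. Fix $\mu\le1/2$ and $k$. Suppose that a $\mu$-margin successful algorithm attaches $m^{o(1)}$ candidates to each labeled subsample of size at most $k$, and always outputs one of these candidates. They may be arbitrary classifiers, computed by any rule from the subsample and the whole pool. Together they form a $\mu$-successful list of length at most $m^{k+o(1)}$. By Corollary 4.3, every such algorithm has
$$k\ \ge\ \frac1{e\mu^2}-\frac3\mu .$$
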